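# The Edge–Cloud Tradeoff of Quantized Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning spends three resources: local gradient steps, device-to-edge rounds and edge-to-cloud rounds. This paper determines, up to polylogarithmic factors, which combinations suffice to minimize a smooth convex loss to high accuracy when both uplinks are quantized and the data are heterogeneous. The result covers all quantization variances, and all inter-set heterogeneity levels from that of a random grouping of devices to that of the worst grouping. In general, the two round counts cannot be minimized together. They obey product inequalities in which quantization and heterogeneity multiply. The converse holds for arbitrary randomized protocols and any ordering of the three operations. The whole region is attained by a new accelerated scheme, QNestFed. The optimal training time follows in closed form and contains the geometric mean of the two link delays.

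## I. Introduction

Federated learning (FL) over a large Internet of Things deployment usually has two aggregation layers. Devices report to an edge server, and edge servers report to a cloud server. Bandwidth limits force quantization on both uplinks, and devices in different places hold different data.

A designer must decide how much to compute locally, how often to aggregate at each layer, and in which order. Azimi-Abarghouyi and Fodor [1] observe that there is no general theory for this choice. They propose one arrangement, QHetFed, and tune it under a deadline using a convergence bound. We address the question behind their work: which budgets suffice for *some* learning scheme, and which suffice for none?

### A. State of the Art

Convergence bounds for particular quantized hierarchical schemes appear in [1]–[3]. Without quantization, [4] separates heterogeneity within and between sets, and [5] corrects the drift caused by each. These works cover non-convex losses, but do not identify the best possible performance.

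Optimal round counts for convex losses are known when quantization and heterogeneity are treated separately. For exact messages, Arjevani and Shamir [6] prove a lower bound linear in the gradient dissimilarity. Zhang and Jaillet [7] attain it with a method that lets different layers communicate at different rates. For one server and $N$ devices with independent quantizers of variance $q$, the leading overhead is $1+q/\sqrt N$. It is attained by ADIANA [8], [9] and is necessary for linear-span methods [9]. Woodworth et al. [10] determine the tradeoff between samples and rounds for one unquantized layer. To our knowledge, neither the joint region for two quantized layers nor a product bound on their round counts was known.

Our proofs use several existing ideas:

- repeated residual compression [11];
- quadratic penalties between model copies [12], with a strength set by the dissimilarity, as for the penalties of [7];
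- gradient sliding [13], and paying for variance with a Bregman divergence [14];
- compressed and nested gradient differences [15], [16], and averaging an iterate with an earlier one [7], [17];
- split, parallel and randomly rotated chain functions [6], [18].

### B. Contributions

*Fundamental Limits:* We characterize the achievable triples of computation, edge and cloud rounds. Besides three separate bounds, there are two product bounds. A single potential function proves both.

*Learning Approach:* We give a recursive accelerated scheme that damps its iterates at every dyadic time scale. The damping pays for the quantization noise of that scale, and all scales together cost only a polylogarithmic factor.

*System Optimization:* We obtain the minimum training time over all protocols, in the delay model of [1].

*Insights:* Coarse device quantization can force frequent cloud aggregation even when the sets have nearly the same loss. In that regime, using $\tau$ edge rounds per cloud round reduces the number of cloud rounds only in proportion to $\sqrt\tau$.

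## II. Proposed Hierarchical Scheme

### A. System Model

There are $C\ge2$ sets of $n\ge2$ devices, and $N=nC$. Device $i$ of set $l$ has a loss $F_{l,i}:\mathbb R^d\to\mathbb R$. Write $\operatorname{avg}$ for a uniform average, $F_l=\operatorname{avg}_iF_{l,i}$ and $F=\operatorname{avg}_lF_l$. Servers hold no data.

**Assumption 1 (Unbiased Quantization):** Devices use $Q_1$ and edge servers use $Q_2$, where $\mathbb EQ_k(v)=v$ and $\mathbb E\|Q_k(v)-v\|^2\le q_k\|v\|^2$. Each call uses fresh randomness, and the sender sees its output.

**Assumption 2 (Smooth Convex Losses):** Each $F_{l,i}$ is convex and $L$-smooth. The minimum $F^*$ of $F$ is attained at a point $x^*$ with $\|x^*\|\le B$.

**Assumption 3 (Heterogeneity):** Everywhere, $\|\nabla F_{l,i}-\nabla F\|\le G_1$ and $\|\nabla F_l-\nabla F\|\le G_2$.

Here $G_1$ is the heterogeneity measure of [1], and one can always take $G_2\le G_1$.

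**Definition 1.** A *protocol* runs three kinds of rounds in an arbitrary predetermined order.

- In each of $K$ computation rounds, every device evaluates its gradient at one point.
- In each of $R_1$ edge rounds, every device sends one vector in $\mathbb R^d$ through $Q_1$.
- In each of $R_2$ cloud rounds, every edge server sends one vector in $\mathbb R^d$ through $Q_2$.

Downlinks are exact and free. Nodes may process their information in any randomized way, and the cloud produces the output. The triple $(K,R_1,R_2)$ is *achievable* if, for every $d$, some protocol within these budgets has optimality gap at most $\varepsilon$ with probability at least $2/3$, for all losses and quantizers satisfying Assumptions 1–3. Queries and outputs must lie in a ball whose radius is arbitrary but independent of $d$.

Define

$$D=\sqrt{LB^2/\varepsilon},\qquad D_k=\min\{D,\ G_kB/\varepsilon\}\quad(k=1,2),\tag{1}$$

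and $\Lambda=\ln(N+D+G_1B/\varepsilon)$. We assume throughout that

$$G_1/\sqrt n\le G_2\le G_1,\qquad D_1\ge100\sqrt N.\tag{2}$$

The value $G_1/\sqrt n$ is the root-mean-square scale of $\nabla F_l-\nabla F$ at a fixed point when devices are grouped at random. The second condition holds for all small enough $\varepsilon$. Together they give $D_2\ge D_1/\sqrt n\ge100\sqrt C$.

**Definition 2.** The region $\mathcal R$ consists of the triples satisfying

$$K\ge D,\qquad R_1\ge\Big(1+\frac{q_1}{\sqrt N}\Big)D_1,\qquad R_2\ge\Big(1+\frac{q_2}{\sqrt C}\Big)D_2,\tag{3}$$

$$R_1R_2\ge\frac{q_1q_2}{N}D_1^2,\tag{4}$$

$$R_1R_2\ge\frac{q_1}{n}D_1^2\quad\text{or}\quad R_2\ge D_1.\tag{5}$$

### B. Learning Algorithm

Fix $(K,R_1,R_2)\in\mathcal R$. Put $\mu=\varepsilon/B^2$ and $\lambda_k=\mu D_k^2$, and note that $L=\mu D^2$. For large absolute constants $c_0,c_1$, let

$$\beta=1/(c_0\Lambda),\qquad \alpha=\sqrt\beta/100,\qquad P=c_1\beta^{-3}.$$

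*Transmission.* To transmit $v$ in $r$ rounds of layer $k$, both ends set $y_0=0$ and $y_{t+1}=y_t+Q_k(v-y_t)/(1+q_k)$. The received value is $y_r/(1-\varrho^r)$, where $\varrho=q_k/(1+q_k)$. After each round, the server broadcasts the average of its incoming messages. Devices can therefore track their server's variables.

*Objective.* We work with copies of the model and the function

$$\Phi(x)=\tfrac\mu2\|x\|^2+\varphi(x)+f(x)+h(x).$$

There are three cases.

(a) If $D_1<D$, then $x$ consists of edge copies $x_l$ and device copies $x_{l,i}$. Its norm, which also defines gradients, is given by $\|x\|^2=\operatorname{avg}\|x_l\|^2+\operatorname{avg}\|x_{l,i}\|^2$. Let $\bar x=\operatorname{avg}x_l$. Let $\Pi$ be the orthogonal projection that replaces $x_l$ by $x_l-\bar x$ and the device copies by zero. Set

$$\varphi=\operatorname{avg}F_{l,i}(x_{l,i}),\quad f=\tfrac{\lambda_1}2\operatorname{avg}\|x_{l,i}-x_l\|^2,\quad h=\tfrac{\lambda_2}2\|\Pi x\|^2+\tfrac\mu2\|\bar x\|^2.$$

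(b) If $D_2<D_1=D$, omit the device copies and read $x_{l,i}$ as $x_l$. Set $\varphi=0$ and $f=\operatorname{avg}F_{l,i}(x_l)$, and keep $h$.

(c) If $D_2=D$, keep one model $x\in\mathbb R^d$ and read all copies as $x$. Set $\Pi=0$, $\varphi=h=0$ and $f=F$.

The functions $\varphi,f,h$ are convex, with smoothness constants $L,2\lambda_1,\lambda_2$.

*Gradient differences.* For a sum $\psi$ of terms of $\Phi$, the estimate $\mathrm{Est}_\psi(x,y)$ of $\nabla\psi(y)-\nabla\psi(x)$ is formed term by term. Two quantities require communication, and all others are computed exactly.

- The $l$-th edge component of $\nabla f$ is $\operatorname{avg}_i\gamma_{l,i}$. Here $\gamma_{l,i}(x)=\lambda_1(x_l-x_{l,i})$ in case (a), and $\gamma_{l,i}(x)=\nabla F_{l,i}(x_l)$ otherwise. Devices transmit $\gamma_{l,i}(y)-\gamma_{l,i}(x)$, and edge servers average. In case (c), these averages are transmitted to the cloud and averaged again.
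- For $h$ we need $\bar\Delta$, where $\Delta=y-x$. Start from $m=0$ and repeat the following $1+\lceil\log_2D_2^2\rceil$ times: edge server $l$ transmits $\Delta_l-m$, and the average received value is added to $m$. Use $m$ in place of $\bar\Delta$.

We also use an averaging operator $\mathcal A$. To form $\mathcal Av$, edge servers transmit $v_l$, and every edge copy is replaced by the average received value. Device copies are unchanged.

*Steps.* A step for $\psi$ maps a model $x$, a momentum point $z$ and a gradient estimate $g$ to a pair $(x^+,z^+)$. It has a *size* $\theta$, and we define $w$ by

$$x^+=(1-\theta)x+\theta(z+w).\tag{6}$$

There are two elementary steps for $\frac\mu2\|\cdot\|^2$. Put $v=-\frac\theta\mu\big(g+\mu(z-x)\big)$.

- The *free* step sets $z^+=z+v$ and $w=v$.
- The *synchronized* step has a parameter $\eta\in(0,1]$. It draws $\hat v=\mathcal Av$, and sets $z^+=z+\hat v$ and $w=\hat v+\eta v$.

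Four operations turn a step $\mathcal S$ of size $\theta$ for $\psi$ into another step.

- **Damp** returns $(x_1,z_1)=\beta(x,z)+(1-\beta)\mathcal S(x,z,g)$. Its size is $(1-\beta)\theta$.
- **Double** runs Damp and returns $\mathcal S(x_1,z_1,g+\mathrm{Est}_\psi(x,x_1))$. Its size is $\theta'=\theta+(1-\beta)\theta(1-\theta)$.
- **Sync** runs Damp and returns $(x_1,\ z+\mathcal A(z_1-z))$. Its size is $(1-\beta)\theta$.
- **Add $\chi$** returns $\mathcal S(x,z,g+\mathrm{Est}_\chi(x,y))$, where $y=(1-\theta)x+\theta z$. This is a step of size $\theta$ for $\psi+\chi$.

A transmission made directly by such an operation, or by an elementary step of size $\theta$, uses

$$r_k=1+\lceil P\theta R_k\rceil\tag{7}$$

rounds of layer $k$. "Double up to $t$" means doubling for as long as the resulting size is at most $t$.

Call cloud rounds *frequent* if $R_2\ge\max\{1,q_2/C\}D_1$, and *rare* otherwise. Set

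$$\text{frequent: }\ \eta=\max\Big\{\frac{q_2D_1}{CR_2},\frac1C\Big\},\ \ S=\frac{D_1}\eta;\qquad\quad\text{rare: }\ S=\frac{R_2}{1+q_2/C}.$$

**Algorithm 1: QNestFed**

1. In case (a), take the free step of size $\alpha/D$ on the device copies, add $\varphi$, and double up to $\alpha/D_1$. Call the resulting size $\theta$. In cases (b) and (c), set $\theta=\alpha/D$.
2. Pair this step, if there is one, with an elementary step of size $\theta$ on the remaining variables. Use the synchronized step in cases (a) and (b) when cloud rounds are frequent. Otherwise use the free step.
3. Add $f$. In case (c), go to line 6.
4. If cloud rounds are rare, double up to $\alpha/S$ and apply Sync.
5. Add $h$.
6. Double until the size exceeds $1/8$.
7. Starting from $x=z=0$, run the resulting step $O(\Lambda)$ times. Before each run, estimate $g=\nabla\Phi(x)$ afresh: devices transmit $\gamma_{l,i}(x)$, and edge servers transmit $x_l$ or, in case (c), their averages.
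8. Transmit and average the $x_{l,i}$ through both layers, and output the result.

Lines 1–6 only define a recursive step. The extra transmissions in lines 7 and 8 use $\lceil c_2(1+q_k)\Lambda\rceil$ rounds each, for a large constant $c_2$.

### C. Convergence Analysis

**Theorem 1.** Under Assumptions 1–3 and (2), there is an absolute constant $c$ such that:

(i) If $(K,R_1,R_2)\in\mathcal R$, then $\Lambda^c\cdot(K,R_1,R_2)$ is achievable, by QNestFed.

(ii) If $(K,R_1,R_2)$ is achievable, then $c\ln(1+C)\cdot(K,R_1,R_2)\in\mathcal R$.

*Proof:* See Appendices A and B. ∎

**Remark 1.** Each bound in (3) can be attained separately, but in general not together. Take $C=n$, $q_1=n$, $q_2=0$, $G_2=G_1/\sqrt n$ and $G_1^2\le L\varepsilon$. The separate optima are $R_1\approx D_1$ and $R_2\approx D_1/\sqrt n$. The boundary of the region is the hyperbola $R_1R_2\approx D_1^2$. Attaining either optimum thus costs a factor of about $\sqrt n$ in the other count.

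**Remark 2.** If $q_1\le\sqrt n$, or if $D_2=D_1$, then (3) implies (4) and (5), so all three resources can be minimized together. The tradeoff requires both coarse device quantization and sets that are more alike than their devices.

**Remark 3.** Quantization and heterogeneity enter the bound of [1] through separate terms. In the optimal round counts they multiply. For $G_1^2\le L\varepsilon$, the product bound in (5) reads $R_1R_2\ge q_1G_1^2B^2/(n\varepsilon^2)$.

Gradient noise leaves the communication region unchanged.

**Corollary 1.** Suppose gradient evaluations have independent zero-mean noise of variance at most $\sigma^2$. Then Theorem 1(i) holds with $K$ replaced by $K+\sigma^2B^2/\varepsilon^2$, and Theorem 1(ii) holds as stated.

*Proof:* Exact gradients are a special case, which gives (ii). For (i), see the end of Appendix A. ∎

## III. Comparison with the Conventional Hierarchical Schemes

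QHetFed [1] and Hier-Local-QSGD [2] use a fixed number of edge rounds per cloud round. They differ in where they place the local steps. The next result gives the best that any such arrangement can do.

**Corollary 2.** Among achievable budgets with $R_1=\tau R_2$, the least $R_2$ is, up to a factor $\Lambda^{O(1)}$,

$$\Big(1+\frac{q_2}{\sqrt C}\Big)D_2+\Big(1+\frac{q_1}{\sqrt N}\Big)\frac{D_1}{\tau}+D_1\sqrt{\frac{q_1q_2}{N\tau}}+D_1\min\Big\{1,\sqrt{\frac{q_1}{n\tau}}\Big\}.$$

*Proof:* Substitute $R_1=\tau R_2$ in (3)–(5) and apply Theorem 1. ∎

**Remark 4.** Corollary 1 of [1] finds a threshold at $q_1=n-1$, above which its bound favors local steps over edge rounds. The ratio $q_1/n$ matters for every protocol. Up to logarithms, edge aggregation cannot bring the cloud count below $D_1$ until $\tau$ exceeds $q_1/n$. Beyond that point, the last term falls only as $\tau^{-1/2}$.

**Remark 5.** The guarantee of [1] has a heterogeneity floor that no learning rate removes, whereas QNestFed reaches every accuracy. The loss classes differ: [1] assumes the Polyak–Łojasiewicz inequality, and we assume convexity.

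## IV. System Optimization

As in [1], let computation, edge and cloud rounds take times $t_{\rm CP}$, $t_{\rm DE}$ and $t_{\rm EC}$. The training time is $Kt_{\rm CP}+R_1t_{\rm DE}+R_2t_{\rm EC}$.

**Corollary 3.** The shortest deadline within which accuracy $\varepsilon$ is achievable is, up to a factor $\Lambda^{O(1)}$,

$$\begin{aligned}&Dt_{\rm CP}+\Big(1+\frac{q_1}{\sqrt N}\Big)D_1t_{\rm DE}+\Big(1+\frac{q_2}{\sqrt C}\Big)D_2t_{\rm EC}\\&\quad+D_1\sqrt{\frac{q_1q_2}{N}t_{\rm DE}t_{\rm EC}}+D_1\min\Big\{\sqrt{\frac{q_1}{n}t_{\rm DE}t_{\rm EC}},\ t_{\rm EC}\Big\}.\end{aligned}$$

*Proof:* If $R_1R_2\ge X$, then $R_1t_{\rm DE}+R_2t_{\rm EC}\ge2\sqrt{Xt_{\rm DE}t_{\rm EC}}$, and equality is attainable. So each displayed term is a lower bound on the time over $\mathcal R$. Conversely, take a cheapest triple for each of (3), (4) and (5). Their coordinatewise maximum lies in $\mathcal R$ and costs at most twice the displayed sum. Now apply Theorem 1. ∎

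**Remark 6.** When a square-root term dominates, an optimal design spends about equal time on the two links. In the example of Remark 1 with $t_{\rm EC}=\sqrt n\,t_{\rm DE}$, the optimal communication time is about $n^{1/4}D_1t_{\rm DE}$. The separate bounds (3) would predict only $O(D_1t_{\rm DE})$.

## V. Conclusions

We determined the achievable budgets of two-layer quantized FL for smooth convex losses, up to polylogarithmic factors. Edge and cloud rounds trade against each other along hyperbolas, and one recursive scheme attains the whole region.

The converse is a worst-case statement over dimensions and over the quantizers of Assumption 1. It is not a bit-complexity bound for a particular quantizer. We have not optimized the logarithmic factors or tested the scheme experimentally. The full region outside (2), and the optimal sample count under gradient noise, remain open.

## Appendix A: Proof of Theorem 1(i)

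We prove an expected gap of at most $15\varepsilon$, and rescale $\varepsilon$ at the end.

### 1) An invariant for steps

Let $u$ be the point whose copies all equal $x^*$, so that $\Pi u=0$. For convex $\psi$, define

$$V_\psi(x,z)=\psi(x)-\psi(u)+\tfrac\mu2\|z-u\|^2,$$
$$\mathcal B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle.$$

For $a>0$ and $b\ge0$, define the mutually dual norms

$$|w|^2=a\|w\|^2+b\|\Pi w\|^2,\qquad |e|_*^2=\frac{\|(I-\Pi)e\|^2}{a}+\frac{\|\Pi e\|^2}{a+b}.$$

A *tilt* of $\psi$ is $\psi$ plus a linear function. Tilting changes neither gradient differences nor $\mathcal B_\psi$. A step of size $\theta$ is a *$(\theta,a,b)$-step* for $\psi$ if, for every tilt $\tilde\psi$ and input $g=\nabla\tilde\psi(x)$,

$$\mathbb EV_{\tilde\psi}(x^+,z^+)\le(1-\theta)V_{\tilde\psi}(x,z)-\mu\,\mathbb E|w|^2.\tag{8}$$

A *free* step has $b=0$ and accepts all inputs. A *synchronized* step accepts inputs with $\Pi z=0$ and ensures $\Pi z^+=0$.

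An estimator for $\psi$ is *accurate* for $(\theta,a,b)$ if, given $x$ and $y$, its error $e$ satisfies

$$\mathbb Ee=0,\qquad\theta^2\,\mathbb E|e|_*^2\le\beta^2\mu\,\mathcal B_\psi(x,y).\tag{9}$$

Below, $\beta\le1/12$, and $V$ stands for $V_{\tilde\psi}$.

**Lemma 1.** Suppose a $(\theta,a,b)$-step receives $g=\nabla\tilde\psi(x)+e$, where $\mathbb Ee=0$ given $(x,z)$. Then for $0<t\le1$,

$$\mathbb EV(x^+,z^+)\le(1-\theta)V(x,z)-(1-t)\mu\,\mathbb E|w|^2+\frac{\theta^2\,\mathbb E|e|_*^2}{4t\mu}.$$

*Proof:* Condition on $e$ and apply (8) to $\tilde\psi+\langle e,\cdot\rangle$. By (6), returning to $\tilde\psi$ adds $-\theta\langle e,z+w-u\rangle$ to the right side. The part involving $z-u$ has mean zero. For the rest, $-\theta\langle e,w\rangle\le t\mu|w|^2+\theta^2|e|_*^2/(4t\mu)$. ∎

**Lemma 2.** Let $\theta\le1/8$. The free elementary step is a $(\theta,\frac1{32},0)$-step. If $\mathcal Av$ has variance at most $\eta\|v\|^2$, the synchronized elementary step is a $(\theta,\frac1{32},\frac1{8\eta})$-step.

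*Proof:* Here $v=-\frac\theta\mu\nabla\tilde\psi(z)$. Write $\hat v=z^+-z$. Use $\tilde\psi(x^+)\le(1-\theta)\tilde\psi(x)+\theta\tilde\psi(z+w)$ and expand the quadratic $\tilde\psi$ around $z$. This gives

$$\frac{V(x^+,z^+)-(1-\theta)V(x,z)}{\mu}\le-\langle v,w\rangle+\tfrac\theta2\|w\|^2+\tfrac12\|\hat v\|^2+\langle\hat v-v,z-u\rangle.$$

For the free step, the right side is $-\frac{1-\theta}2\|w\|^2$.

For the synchronized step, $\mathbb E\hat v=(I-\Pi)v$ and $\Pi(z-u)=0$, so the last term has mean zero. Put $X=\|(I-\Pi)v\|^2+\eta\|v\|^2$. Then

$$\mathbb E\langle v,w\rangle=X,\qquad\mathbb E\|\hat v\|^2\le X,\qquad\mathbb E\|w\|^2\le4X,\qquad\|\Pi w\|^2\le\eta X.$$

The right side therefore has mean at most $-X/4$, while $\mathbb E|w|^2\le X/4$. ∎

**Lemma 3.** Let $\mathcal S$ be a $(\theta,a,b)$-step for $\psi$, with $\theta\le1/8$ and $a\le\beta/4$. Suppose the estimators used below are accurate for $(\theta,a,b)$.

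1. Double gives a $\big(\theta',a,(1-\beta)\frac{\theta'}\theta b\big)$-step, and $1.8\theta\le\theta'\le2\theta$.
2. If $\mathcal S$ is free and $\mathcal Av$ has variance at most $\beta\|v\|^2$, Sync gives a synchronized $((1-\beta)\theta,a/4,a/4)$-step.
3. If $\chi$ is convex and $\lambda$-smooth with $\lambda\theta^2\le a\mu/2$, Add $\chi$ gives a $(\theta,a/2,b/2)$-step for $\psi+\chi$.

Double and Add preserve being free or synchronized.

*Proof:* We first analyze Damp. Let $s=(x,z)$, let $s'$ be the output of $\mathcal S$, and let $s_1=\beta s+(1-\beta)s'$. Then

$$\beta V(s)+(1-\beta)V(s')-V(s_1)=\beta\mathcal B_V(s,s_1)+(1-\beta)\mathcal B_V(s',s_1)\ge\beta\mathcal B_V(s,s_1).$$

Put $\theta_1=(1-\beta)\theta$, and let $w_1$ be the vector (6) of this call of $\mathcal S$. Then $x_1=(1-\theta_1)x+\theta_1(z+w_1)$, and

$$\mathbb EV(s_1)\le(1-\theta_1)V(s)-\mathbb E\Big[(1-\beta)\mu|w_1|^2+\beta\mathcal B_\psi(x,x_1)+\tfrac{\beta\mu}2\|z_1-z\|^2\Big].\tag{10}$$

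*Part 1.* The bounds on $\theta'$ follow from its definition. Let $w_2$ be the vector (6) of the second call. Apply Lemma 1 to that call with $t=\beta$. By (9), the error term is at most $\frac\beta4\mathcal B_\psi(x,x_1)$, which is absorbed by $(1-\theta)$ times the corresponding term of (10). Since $1-\theta'=(1-\theta)(1-\theta_1)$, we get $\mathbb EV(x^+,z^+)\le(1-\theta')V(x,z)-\mu\,\mathbb EY$, where

$$Y=(1-\beta)\big[(1-\theta)|w_1|^2+|w_2|^2\big]+\tfrac\beta4\|z_1-z\|^2.$$

Set $p_1=(1-\theta)\theta_1/\theta'$ and $p_2=\theta/\theta'$, so that $p_1+p_2=1$. Let $\bar w=p_1w_1+p_2w_2$. By convexity,

$$Y\ge(1-\beta)\frac{\theta'}\theta|\bar w|^2+a\|z_1-z\|^2.$$

The vector (6) of the doubled step is $w=\bar w+p_2(z_1-z)$. Since $3p_2^2\le1$, we have $\|w\|^2\le\frac32\|\bar w\|^2+\|z_1-z\|^2$. Also $(1-\beta)\theta'/\theta\ge3/2$. Finally, either $b=0$, or the step is synchronized and $\Pi w=\Pi\bar w$. Hence

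$$Y\ge a\|w\|^2+(1-\beta)\frac{\theta'}\theta b\|\Pi w\|^2.$$

*Part 2.* Given $z_1$, the point $z^+$ has mean $(I-\Pi)z_1$. As $\Pi u=0$,

$$\mathbb E\|z^+-u\|^2\le\|z_1-u\|^2+\beta\|z_1-z\|^2.$$

The last term of (10) pays for this increase. It remains to note that $(1-\beta)a\|w_1\|^2\ge\frac a4(\|w_1\|^2+\|\Pi w_1\|^2)$.

*Part 3.* Write a tilt of $\psi+\chi$ as $\tilde\psi+\chi$, and let $\hat\psi=\tilde\psi+\langle\nabla\chi(y),\cdot\rangle$. The inner step receives $\nabla\hat\psi(x)+e$. Apply Lemma 1 to $\hat\psi$ with $t=1/4$. The error term is at most $\beta^2\mathcal B_\chi(x,y)$.

Up to a constant, $\tilde\psi+\chi=\hat\psi+\mathcal B_\chi(\cdot,y)$. Passing to this function adds

$$\mathcal B_\chi(x^+,y)-(1-\theta)\mathcal B_\chi(x,y)-\theta\mathcal B_\chi(u,y)$$

to the right side. The second term absorbs the error, and the third is nonpositive. Since $x^+-y=\theta w$, the first is at most $a\mu\|w\|^2/4$. At least $\frac\mu2\mathbb E|w|^2$ of the decrease remains. ∎

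### 2) Quantization errors

**Lemma 4** (cf. [11])**.** A transmission of $v$ in $r\ge2$ rounds of layer $k$ is unbiased. Its variance is at most $\omega_k\|v\|^2$, where $\omega_k=0$ if $q_k=0$, and otherwise

$$\omega_k=\frac1{(1+1/q_k)^r-1}\le\min\Big\{\frac{q_k}r,\frac{4q_k^2}{r^2}\Big\}.$$

*Proof:* Each round multiplies the mean of $v-y_t$ by $\varrho$. It multiplies the second moment by at most $\varrho^2+q_k/(1+q_k)^2=\varrho$. So $y_r$ has mean $(1-\varrho^r)v$ and variance at most $\varrho^r(1-\varrho^r)\|v\|^2$. The last inequality follows from the binomial theorem. ∎

In particular, $\mathcal Av$ has variance at most $(\omega_2/C)\|v\|^2$.

*The role of the region.* Put $S_0=\min\{S,D_1\}$. We claim that

$$q_1D_1^2\le2nSR_1,\qquad D_2\le S_0\le\frac{R_2}{\max\{1,q_2/C\}}.\tag{11}$$

The bounds on $S_0$ follow from (3) and the definitions. For the first inequality there are three possibilities.

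- If cloud rounds are frequent, then $q_1D_1^2/(nS)=\max\{q_1q_2D_1^2/(NR_2),\ q_1D_1/N\}\le R_1$, by (3) and (4).
- If they are rare and $q_2\ge C$, then $S\ge CR_2/(2q_2)$, and (4) applies.
- If they are rare and $q_2<C$, then $R_2<D_1$ and $S\ge R_2/2$, so (5) applies.

Lemma 4, (3), (4), (7) and (11) now give

$$\frac{\theta^2D_1^2\omega_1}N\le\frac4{P^2},\quad\frac{\theta^2D_2^2\omega_2}C\le\frac4{P^2},\quad\frac{\theta^2D_1^2\omega_1\omega_2}N\le\frac1{P^2},\quad\frac{\theta^2D_1^2\omega_1}n\le\frac{2\theta S}P.\tag{12}$$

Edge transmissions occur only at sizes $\theta\ge\alpha/(4D_1)$, and cloud transmissions only at sizes $\theta\ge\alpha/(4S_0)$. By (11), the latter satisfy

$$\frac{\omega_2}C\le\frac4{P\alpha}\cdot\frac{q_2S_0}{CR_2}\le\beta.$$

When cloud rounds are frequent, this quantity is also at most $\eta$. The variance conditions of Lemmas 2 and 3 therefore hold.

*Parameters of the steps.* Sizes start at $\alpha/D$ and grow geometrically. For large $c_0$, there are at most $1/\beta$ doublings. Start from $a=\beta/4$ and update $(a,b)$ as in Lemma 3. In line 2, the two inequalities (8) add, because they concern orthogonal blocks.

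There are at most three Add operations and one Sync, so always $a\ge\beta/128$. Every Add has $\lambda\theta^2\le2\alpha^2\mu\le a\mu/2$, where for $h$ we use $S_0\ge D_2$.

In cases (a) and (b), from line 2 onward,

$$a+b=\Omega(\beta\theta S).\tag{13}$$

For free steps this holds because $\theta S\le1$. The first synchronized step has either $b\ge\beta/64$ and $\theta\le1/S$, or $b=1/(8\eta)$ and $\theta\le1/D_1$. After that, $b/\theta$ is halved at most twice and multiplied by $1-\beta$ at most $1/\beta$ times. This proves (13).

*Accuracy for $f$.* We have

$$X:=\operatorname{avg}\|\gamma_{l,i}(y)-\gamma_{l,i}(x)\|^2\le2\lambda_1\mathcal B_f(x,y).$$

This is an identity in case (a), and the standard inequality for smooth convex functions otherwise.

In cases (a) and (b), different sets make independent errors. Thus $\mathbb E\|\Pi e\|^2\le\omega_1X/n$ and $\mathbb E\|(I-\Pi)e\|^2\le\omega_1X/N$. By (12),

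$$\theta^2\,\mathbb E|e|_*^2\le\Big(\frac8{P^2a}+\frac{4\theta S}{P(a+b)}\Big)\mu\mathcal B_f(x,y).$$

In case (c), $\mathbb E\|e\|^2\le(\omega_1/N+\omega_2/C+\omega_1\omega_2/N)X$, so the coefficient is instead at most $18/(P^2a)$. By (13) and $a\ge\beta/128$, both coefficients are at most $\beta^2$ for large $c_1$.

*Accuracy for $h$.* Put $\nu=\omega_2/C\le1/2$. Each repetition gives an unbiased $m^+$ with

$$\mathbb E\|m^+-\bar\Delta\|^2\le\nu\big(\|\Pi\Delta\|^2+\|m-\bar\Delta\|^2\big).$$

The final variance is therefore at most

$$2\nu\|\Pi\Delta\|^2+\nu D_2^{-2}\|\bar\Delta\|^2\le4\nu\mathcal B_h(x,y)/\lambda_2.$$

The $l$-th edge component of $\nabla h(x)$ is $\lambda_2x_l-(\lambda_2-\mu)\bar x$. Hence $\mathbb E\|e\|^2\le4\nu\lambda_2\mathcal B_h(x,y)$. By (12), $\theta^2\mathbb E|e|_*^2\le16\mu\mathcal B_h(x,y)/(P^2a)$, which gives (9).

The errors for $f$ and $h$ are independent, and Bregman divergences add. So every estimator is accurate. By induction, line 6 yields a step for $\Phi$ satisfying (8), with $1/8<\theta\le1/4$.

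### 3) The optimality gap

Let $\hat x=\operatorname{avg}x_{l,i}$. The functions $F_{l,i}-F_l$ are $2G_1$-Lipschitz, and their average over $i$ vanishes at $x_l$. The functions $F_l-F$ are $G_2$-Lipschitz, and their average vanishes at $\bar x$. With the convexity of $F$, this gives

$$\operatorname{avg}F_{l,i}(x_{l,i})\ge F(\hat x)-3G_1\operatorname{avg}\|x_{l,i}-x_l\|-G_2\operatorname{avg}\|x_l-\bar x\|.$$

Whenever one of these distances can be nonzero, its penalty has $\lambda_k=G_k^2/\varepsilon$. Young's inequality yields $\varphi+f+h\ge F(\hat x)-5\varepsilon$. Since $\Phi(u)\le F^*+\frac32\varepsilon$,

$$W:=V_\Phi(x,z)+7\varepsilon\ge F(\hat x)-F^*+\tfrac\mu2(\|x\|^2+B^2).\tag{14}$$

Initially, $W\le(D^2/2+7)\varepsilon$.

The extra transmissions of lines 7 and 8 have $\omega_k\le2e^{-c_2\Lambda}$. Also $\|\nabla F_{l,i}(y)\|\le L(\|y\|+B)+G_1$ for every $y$. Each fresh gradient estimate is thus unbiased, with variance at most $e^{-c_2\Lambda+O(\Lambda)}\mu^2(\|x\|^2+B^2)$.

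For large $c_2$, (14) bounds the error term of Lemma 1, with $t=1$, by $\theta W/2$. Hence

$$\mathbb EW^+\le(1-\theta/2)W+7\theta\varepsilon.$$

After $O(\Lambda)$ runs, $\mathbb EW\le15\varepsilon$. The output is unbiased for $\hat x$, with variance at most $\|x\|^2/D^2$. By $L$-smoothness and (14), its expected gap is at most $\mathbb EW\le15\varepsilon$.

### 4) Counting rounds

A doubling at size $\theta$ multiplies the size by at least $2(1-(\beta+\theta)/2)$. The sum of $\beta+\theta$ over all doublings is $O(1)$. So a step of size $\theta$ is called $O(1/\theta)$ times in one run of the final step.

By (7), each of the $O(\Lambda)$ construction levels then uses, per run,

- $O(D/\alpha)$ computation rounds,
- $O(PR_1+D_1/\alpha)$ edge rounds,
- $O\big(\Lambda(PR_2+S_0/\alpha)\big)$ cloud rounds.

We have $D\le K$, $D_1\le R_1$ and $S_0\le R_2$. By (2) and (3), also $1+q_k\le R_k$, which covers the extra transmissions. The totals are at most $\Lambda^{O(1)}(K,R_1,R_2)$.

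Now run the scheme with accuracy $\varepsilon/60$ and budgets $60(K,R_1,R_2)$, which lie in the corresponding region. By Markov's inequality, it succeeds with probability at least $3/4$.

Every operation is a linear combination, a quantization, or a gradient evaluation with linear growth. So all queries and the output have second moments bounded independently of $d$. Projecting them onto a large enough ball, of radius independent of $d$, changes the execution with probability at most $1/12$. This proves Theorem 1(i). ∎

### 5) Noisy gradients

At size $\theta$, average $1+\lceil P'\theta\sigma^2B^2/\varepsilon^2\rceil$ fresh samples for each gradient, where $P'$ is a large power of $\Lambda$. A gradient difference then has noise variance $s^2\le2\mu\varepsilon/(P'\theta)$.

This noise adds at most $s^2/a$ to $\mathbb E|e|_*^2$ directly. In cases (b) and (c), where $\lambda_1=L$, it also adds $s^2$ to the mean of $X$. Since $\theta\ge\alpha/(2D)$, we have $s^2/(2L)\le4\theta\varepsilon/(P'\alpha^2)$. So (9) holds with $\mathcal B_\psi+\theta\varepsilon$ in place of $\mathcal B_\psi$.

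Each Double or Add now contributes at most $\beta\theta\varepsilon$ to the right side of (8). An inherited term proportional to the size keeps its coefficient under all four operations. There are $O(1/\beta)$ operations, so the total is $O(\theta\varepsilon)$. With the same batch rule, the fresh estimates of line 7 add $O(\theta\varepsilon)$ as well.

The expected gap thus remains $O(\varepsilon)$. By the call count above, the additional computation is $\Lambda^{O(1)}\sigma^2B^2/\varepsilon^2$. Rescaling $\varepsilon$ proves Corollary 1. ∎

## Appendix B: Proof of Theorem 1(ii)

Write $\gtrsim$ for an inequality up to an absolute constant. Let $Q_k(v)=(1+q_k)v$ with probability $1/(1+q_k)$, and $Q_k(v)=0$ otherwise. These quantizers satisfy Assumption 1. In the first event we say that the sender is *heard*.

### 1) Hard losses

Choose $D_*\in\{D,D_1,D_2\}$ and an integer $M\ge1$ with $100\sqrt M\le D_*$. Put

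$$T=\Big\lfloor\frac{D_*}{100\sqrt M}\Big\rfloor\ge\frac{D_*}{200\sqrt M},\qquad\Gamma=\frac{\varepsilon D_*}B,\qquad\zeta=\frac B{\sqrt{MT}},\qquad\delta=\frac\zeta{4T}.$$

Take uniformly random orthonormal vectors $v_{m,j}$, for $1\le m\le M$ and $1\le j\le T$. Write $x^{m,j}=\langle v_{m,j},x\rangle$ and $x^{m,0}=\zeta$.

Define $H$ by $H(0)=0$ and $H'(t)=\min\{1,(t-\delta)_+/\delta\}$. It is convex, vanishes for $t\le\delta$, and satisfies $H(t)\ge t-2\delta$. *Link $j$ of chain $m$* is the function

$$\frac\Gamma{2\sqrt T}\,H(x^{m,j-1}-x^{m,j}).$$

A *half-chain* is the sum of the odd links, or of the even links, of one chain. Its links involve disjoint coordinates. It is therefore $\Gamma/2$-Lipschitz, with smoothness at most $\Gamma/(\delta\sqrt T)\le\Gamma^2/\varepsilon\le L$.

Give each device one half-chain or the zero function, so that every half-chain is held by the same fraction $p\ge1/(4M)$ of the devices. Both heterogeneity measures are then at most $\Gamma$, and $\Gamma\le G_k$ when $D_*=D_k$.

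The point $\zeta\sum v_{m,j}$ has norm $B$ and attains $F^*=0$. If $x^{m,T}\le\delta/2$ for at least half of the chains, telescoping gives

$$F(x)\ge p\cdot\frac M2\cdot\frac\Gamma{2\sqrt T}\cdot\frac\zeta4\ge\frac{\varepsilon D_*}{64T\sqrt M}>\varepsilon.\tag{15}$$

For each chain, define a cloud index $\kappa$ and edge indices $\kappa_l$, all initially zero and not capped at $T$.

- A device of set $l$ has index $\kappa_l+1$ if it holds this chain's half with the parity of $\kappa_l+1$. Otherwise it has index $\kappa_l$.
- An edge round raises $\kappa_l$ to the largest index of a heard device of set $l$.
- A cloud round raises $\kappa$ to the largest index of a heard edge server. It then replaces each $\kappa_l$ by $\max\{\kappa_l,\kappa\}$.

Indices never decrease, and they depend only on who is heard. A device of index $j$ does not hold link $j+1$.

**Lemma 5.** Suppose the losses satisfy Assumption 3 and the protocol meets Definition 1. For large enough $d$, some chain has a final cloud index with $\mathbb E\kappa\ge T/5$.

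*Proof:* Condition on the protocol's randomness and on who is heard in every round. This fixes all indices. Consider a modified execution in which each query is answered using only the links up to the device's index. By induction, each node's information then depends only on the vectors $v_{m,j}$ with $j$ at most its index for chain $m$.

Given those vectors, every remaining vector is uniform on the unit sphere of a subspace of dimension at least $d-MT$. Let $\rho$ be the query radius. The inner product of such a vector with the node's query, or output, exceeds $\delta/2$ in absolute value with probability at most $4\rho^2/(\delta^2(d-MT))$. There are at most $(NK+1)MT$ such events. With probability $1-o(1)$ as $d\to\infty$, none occurs. In that case every omitted link has zero gradient at the query, so the modified and true executions agree.

Suppose every chain has $\mathbb E\kappa<T/5$. Then each has $\Pr(\kappa\ge T)<1/5$. With probability at least $3/5$, at least half of the chains have $\kappa<T$. By (15), the protocol fails with probability at least $3/5-o(1)>1/3$. It then does so for some fixed choice of the vectors, a contradiction. ∎

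### 2) The separate bounds

*Computation.* Take $D_*=D$ and $M=1$, and give every device the average of the two half-chains. Then (15) still holds. Repeat the argument of Lemma 5, answering the $t$-th computation round with links $1,\dots,t$. Its queries depend only on the first $t-1$ vectors. Thus $K\ge T\gtrsim D$.

*Edge rounds.* Take $D_*=D_1$. First let $M=1$, and give each half-chain to $\lfloor n/2\rfloor$ devices of every set. The sets have equal losses. The index $\max_l\kappa_l$ rises only in edge rounds, and by at most one. So $R_1\gtrsim D_1$.

Next let $M=C\lfloor n/2\rfloor$, and give each chain to its own pair of devices within one set. The gradients $\nabla F_l$ are mutually orthogonal, with norm at most $\Gamma/\sqrt{2n}$. Hence $\|\nabla F_l-\nabla F\|\le G_1/\sqrt n\le G_2$. Now $\max_l\kappa_l$ rises only when one specific device is heard. Thus $R_1/(1+q_1)\ge T/5$, and $R_1\gtrsim q_1D_1/\sqrt N$.

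*Cloud rounds.* Take $D_*=D_2$, and give all devices of a set the same loss. At all times, either $\kappa_l=\kappa$, or $\kappa_l=\kappa+1$ and set $l$ holds the half-chain of that parity. With $M=1$ and $\lfloor C/2\rfloor$ sets per half-chain, this gives $R_2\gtrsim D_2$. With $M=\lfloor C/2\rfloor$ and one set per half-chain, it gives $R_2/(1+q_2)\ge T/5$, so $R_2\gtrsim q_2D_2/\sqrt C$.

This proves (3) up to constants.

### 3) The product bounds

Take $D_*=D_1$ and $M\le n/2$. Give each half-chain to $\lfloor n/(2M)\rfloor$ devices of every set, so that all sets have the same loss. Put

$$\pi_1=\frac n{2M(1+q_1)},\qquad\pi_2=\frac1{1+q_2}.$$

For the chain given by Lemma 5 and any $0<s\le C$, define

$$Z=s\,2^\kappa+\sum_{l=1}^C\big(2^{\kappa_l}-2^\kappa\big).$$

In an edge round, each $\kappa_l$ rises by one with probability at most $\pi_1$. The expected increase of $Z$ is at most $\pi_1\sum_l2^{\kappa_l}\le(\pi_1C/s)Z$.

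In a cloud round, no term of the sum increases. The first term increases by at most $s\sum_{l\text{ heard}}(2^{\kappa_l}-2^\kappa)$, whose mean is at most $s\pi_2Z$.

Initially $Z=s$, and always $Z\ge s2^\kappa$. Whatever the order of the rounds, it follows that

$$\mathbb E2^\kappa\le(1+\pi_1C/s)^{R_1}(1+s\pi_2)^{R_2}.$$

Jensen's inequality and Lemma 5 give

$$\frac T8\le\frac{R_1\pi_1C}s+R_2\ln(1+s\pi_2)\qquad\text{for all }0<s\le C.\tag{16}$$

We will use the following observation twice. Suppose that

$$R_1\gtrsim q_1D_1/\sqrt n.\tag{17}$$

The cloud bound and $D_2\ge D_1/\sqrt n$ then give $R_1R_2\gtrsim q_1(1+q_2/\sqrt C)D_1^2/n$. This implies both (4) and (5) up to constants.

*Proof of (4).* Take $M=\lfloor n/2\rfloor$, so that $T\gtrsim D_1/\sqrt n$ and $\pi_1\le2/(1+q_1)$. If $R_1\pi_1\ge T/16$, then (17) holds. Otherwise put $s=16R_1\pi_1C/T<C$ in (16). This gives $T/16\le R_2s\pi_2$, that is,

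$$R_1R_2\ge\frac{T^2}{256\,C\pi_1\pi_2}\gtrsim\frac{q_1q_2}ND_1^2.$$

*Proof of (5).* Put $Y=16R_2\ln(1+C)$, and write $T(M)$ for the chain length. If $T(1)<Y$, then $R_2\ln(1+C)\gtrsim D_1$, which is the second alternative of (5).

Otherwise take the largest $M\le n/2$ with $T(M)\ge Y$. With $s=C$, (16) gives $R_1\pi_1\ge T/16$. Hence

$$R_1\gtrsim q_1\sqrt M\,D_1/n.$$

If $M=\lfloor n/2\rfloor$, this is (17). If not, maximality gives $Y>T(M+1)\gtrsim D_1/\sqrt M$. Multiplying the two bounds yields

$$R_1R_2\ln(1+C)\gtrsim\frac{q_1}nD_1^2.$$

Thus $c\ln(1+C)\cdot(K,R_1,R_2)$ satisfies (3)–(5) for a large absolute constant $c$. ∎
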